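# Sharp Volume Exponents of Admissibility-Preserving Control for Integrator Chains Under Actuator and Full State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the feasible state space the compatibility test of admissibility-preserving control (APC) can certify, for a chain of $n$ integrators whose states and input are confined to $(-1,1)$. The initial states from which all these signals can be kept below $e^{-\vartheta t}$ have volume $\exp(-\Gamma(\vartheta)n^2+o(n^2))$, where $\Gamma$ is explicit and $\Gamma(0)=7\zeta(3)/(8\pi^2)$. With a common gain $\vartheta$ and its recommended weights, APC has exponent exactly $\frac12\ln(4+\vartheta^2)$. Over polynomially bounded tunings, the best exponent with a common gain is $\Gamma(\vartheta)+\Gamma(-\vartheta)$, so that, to leading order, at most the square of the viable volume is certified. With unequal gains, the best exponent is $\Gamma(\vartheta)$ itself, and it is reached by placing all extra damping on a vanishing fraction of the steps. The upper bounds on volume cover the original logarithmic barrier, whereas the two optimal designs use a weakened version of it.

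## I. Introduction

A constrained controller is useful only on the initial states for which it carries a guarantee. In barrier Lyapunov backstepping [2], [3], these states form a Lyapunov sublevel set on which the virtual controls pass a feasibility check. Kumar, Gopikannan, Kumar, and Sinha [1] replaced that check by a separation condition, which asks only that each virtual control stay in the envelope of the next state. Their APC law has an exact Lyapunov identity, a free gain and weight at each step, and a suggested rule for the weights. They show that small sublevel sets are compatible when the reference is strictly feasible. However, they do not compare these sets with what another controller could achieve.

Such a comparison is difficult even for integrator chains. The authors in [4] computed the volume of reach sets under input bounds alone. With state constraints, invariant sets have been constructed for third-order chains [5], and time-optimal motions have been studied at higher orders [6]. The growth of the optimal overshoot with the decay rate was determined in [7], for a fixed system. The closest results in growing dimension are those of Kalyabin [8], who found the exponential rates of the extreme Sobolev norms needed to extend a unit vector of initial derivatives to the half-line or the line. Along similar lines, Olshevsky [9] bounded the smallest Gramian eigenvalue by a logarithmic capacity. These results concern extreme directions rather than volume, and they do not involve a backstepping structure.

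Three questions therefore arise. How large is the feasible set under full state constraints? Can the nonlinear barrier coordinates certify substantially more than their linearization? Does the exact cancellation of cross terms necessarily lose volume? To the best of our knowledge, none has been answered. For the integrator chain in the unit box and polynomially bounded tunings, our contributions are as follows.

- We compute the exact volume exponent $\Gamma(\vartheta)$ of the feasible set at every decay rate.
- We prove that separation for the nonlinear law forces its linearization to obey the state constraints up to a factor $e^{O(\sqrt n\ln n)}$. Hence the barrier gains nothing at leading order.
- We find the exact exponent of the law of [1] with a common gain and its recommended weights. We also find the best exponent over all weights and barrier strengths, which equals $\Gamma(\vartheta)$ if and only if $\vartheta\ge1$.
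- We construct APC laws, with sparse extra damping and a weakened barrier, that attain $\Gamma(\vartheta)$ for every $\vartheta\ge0$.

The proofs draw on the Cauchy structure of Gramians [10], the inverse problem for periodic Jacobi matrices [11], [12], and the decomposition of weighted equilibrium measures along nested sets [13].

## II. Problem Formulation

We write $\|\cdot\|$ for the Euclidean or induced norm, $e_1$ for the first coordinate vector, and $\mathrm i$ for the imaginary unit. A sequence of sets in $\mathbb R^n$ has *exponent* $\Gamma$ if its volume is $\exp(-\Gamma n^2+o(n^2))$. Dilations by $e^{o(n)}$ do not affect the exponent, and neither does division by the volume of the box.

Consider the plant
$$\dot x_i=x_{i+1},\quad i=1,\dots,n,\qquad x_{n+1}:=u,\tag{1}$$
with reference $y_d=0$ and constraints $|x_i|<1$ for $i\le n+1$. The input is generated by the realization $\dot u=p_1(1-u^\gamma)u_c-p_1p_2u$ of [1], where $p_1,p_2>0$ and $\gamma$ is a positive even integer.

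For a barrier strength $\epsilon\in(0,1]$, let
$$L(x):=2(1-\epsilon)x+\epsilon\ln\frac{1+x}{1-x}.\tag{2}$$
Starting from $\eta_0=0$, define
$$\varphi_i:=x_i-\eta_{i-1},\quad z_i:=L(x_i)-L(\eta_{i-1}),\quad q_i:=L'(x_i),\quad \kappa_i:=\varphi_i/z_i,$$
where $\kappa_i$ is extended continuously to $z_i=0$. Given gains $k_i$ and weights $\mu_i>0$, the virtual controls are
$$\eta_i:=q_i^{-1}\Big[L'(\eta_{i-1})\dot\eta_{i-1}-k_iz_i-\frac{\mu_{i-1}}{\mu_i}\kappa_iq_{i-1}z_{i-1}\Big],\quad i\le n,\tag{3}$$
with the last term absent for $i=1$. Thus $\eta_i$ depends only on $x_1,\dots,x_i$, and $\mathcal W_n:=\frac12\sum_{i\le n}\mu_iz_i^2$ satisfies
$$\dot{\mathcal W}_n=-\sum_{i\le n}\mu_ik_iz_i^2+\mu_nq_nz_n\varphi_{n+1}.\tag{4}$$
The command $u_c$ is chosen so that $\dot\varphi_{n+1}=-\mu_nq_nz_n-k_{n+1}\varphi_{n+1}$. For $\epsilon=1$, this is precisely the law of [1], whose recommended weights are $\mu_i=1/4$ for these envelopes.

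Let $\Omega_c:=\{\mathcal W_n+\frac12\varphi_{n+1}^2\le c\}$ in the coordinates $(z_1,\dots,z_n,\varphi_{n+1})$. Following [1], the level $c$ is *compatible* with margin $\sigma\in(0,1)$ if, on $\Omega_c$,
$$|\eta_i|\le1-\sigma,\qquad i=1,\dots,n-1,\tag{5}$$
the input stays in a compact subset of $(-1,1)$, and $u_c$ is bounded. The *certified set* $\mathbb S_n:=\{x\in\mathbb R^n:\mathcal W_n\le c\}$ is the projection of $\Omega_c$ onto the plant state.

Put $\mu_{n+1}:=1/4$, and define
$$a_i:=\sqrt{c/(2\mu_i)},\qquad b_i:=a_{i+1}/a_i=\sqrt{\mu_i/\mu_{i+1}}.$$
Choosing the weights and the level is equivalent to choosing $a_1,b_1,\dots,b_n>0$.

**Assumption 1** (Polynomially bounded tuning). There is a fixed $\bar p$ such that $k_i$, $b_i$, $1/b_i$, and $1/\sigma$ are at most $n^{\bar p}$ for all large $n$.

Only ratios of consecutive weights are restricted. The level and the barrier strength may depend on $n$ arbitrarily.

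Fix $\vartheta\ge0$. A design has *rate* $\vartheta$ if every $k_i\ge\vartheta$, with $\vartheta=0$ included as a limiting case. Let $\mathbb F_n(\vartheta)$ be the set of initial states from which some measurable input gives $|x_i(t)|\le e^{-\vartheta t}$ for all $t\ge0$ and $i\le n+1$. In particular, $\mathbb F_n(0)$ is the viability kernel of the closed box.

**Problem 1.** Find the exponent of $\mathbb F_n(\vartheta)$, and the smallest exponent of $\mathbb S_n$ among compatible designs of rate $\vartheta$, with and without a common gain.

## III. The Volume Certified by APC

We first bound the feasible volume by a logarithmic energy. We then reduce the barrier recursion to a tridiagonal matrix, and finally construct matrices that meet the bounds.

### A. An Energy Bound for the Feasible Set

Let $\varpi$ be the uniform probability measure on the unit circle. Its logarithmic potential is
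$$Q(\lambda):=\int\ln|\lambda-\lambda'|\,d\varpi(\lambda')=\ln^+|\lambda|,$$
which is $1$-Lipschitz. For $\vartheta\in\mathbb R$, put
$$G_\vartheta(\lambda,\lambda'):=\ln\left|\frac{\lambda+\bar\lambda'+2\vartheta}{\lambda-\lambda'}\right|\ge0$$
when both real parts exceed $-\vartheta$, and $G_\vartheta:=0$ otherwise. Define
$$\Gamma(\vartheta):=\tfrac12\iint G_\vartheta\,d\varpi\,d\varpi,\qquad [\tau,\tau']:=\iint\ln|\lambda-\lambda'|\,d\tau\,d\tau',$$
and $\mathcal J(\tau):=\int Q\,d\tau-\frac12[\tau,\tau]$.

**Lemma 1.** *The function $\Gamma$ vanishes for $\vartheta\le-1$, equals $\frac12\ln(2\vartheta)$ for $\vartheta\ge1$, and satisfies*
$$\Gamma(\vartheta)=\frac1{\pi^2}\int_{-1}^{\vartheta}\frac{\arccos(-t)\arcsin t}{t}\,dt,\qquad|\vartheta|\le1.\tag{6}$$
*In particular, it is continuous and $\Gamma(0)=7\zeta(3)/(8\pi^2)$. Moreover, compactly supported probability measures on $\{\operatorname{Re}\lambda\le-\vartheta\}$ give values of $\mathcal J$ arbitrarily close to $\Gamma(\vartheta)$. Those on the line $\{\operatorname{Re}\lambda=-\vartheta\}$ give values arbitrarily close to $\Gamma(\vartheta)+\Gamma(-\vartheta)$.*

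*Proof.* The case $\vartheta\le-1$ is immediate, and $\vartheta\ge1$ follows by applying the formula for $Q$ twice. For $|t|<1$, put $\alpha=\arccos(-t)$ and consider the arc $|\arg\lambda|<\alpha$. Differentiating $G_t$ and using Tonelli's theorem and conjugation symmetry gives $\Gamma(\vartheta)=\int_{-1}^\vartheta I(t)\,dt$, where
$$I(t)=\iint_{\text{arc}\times\text{arc}}\operatorname{Re}\frac{1}{\lambda+\lambda'+2t}\,d\varpi\,d\varpi .$$
By symmetry in $\lambda$ and $\lambda'$,
$$2tI(t)=\frac{\alpha^2}{\pi^2}-2\iint\operatorname{Re}\frac{\lambda}{\lambda+\lambda'+2t}\,d\varpi\,d\varpi .$$
The integral in $\lambda$ is $1/(2\pi)$ times the angle subtended by the chord of the arc at $-\lambda'-2t$. This point lies on the mirror image of the arc in its chord, so the angle is $\pi-\alpha$ by the inscribed angle theorem. Hence $2tI(t)=\alpha(2\alpha-\pi)/\pi^2$, which gives (6). The value at zero follows from Euler's integral $\int_0^{\pi/2}\theta(\frac\pi2-\theta)\cot\theta\,d\theta=\frac78\zeta(3)$.

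Next, replace each point $\lambda'$ of the circle with $\operatorname{Re}\lambda'>-\vartheta$ by its Poisson distribution on the line, whose potential is $\ln|\lambda-\lambda'|+G_\vartheta(\lambda,\lambda')$. The resulting balayage $\tau$ has potential $Q+\int G_\vartheta(\cdot,\lambda')\,d\varpi(\lambda')$, which equals $Q$ on the support of $\tau$. Therefore
$$[\tau,\tau]=\int Q\,d\tau=[\varpi,\tau]=2\Gamma(\vartheta),$$
and $\mathcal J(\tau)=\Gamma(\vartheta)$. Sweeping the other arc onto the line as well adds $\Gamma(-\vartheta)$ by the same calculation. All integrals converge absolutely, so these measures can be truncated and renormalized with an arbitrarily small change in $\mathcal J$. ∎

Let $\mathbb V_n$ consist of the values at $t=0$ of the solutions of $\dot x_i=x_{i+1}$, $i<n$, that satisfy $|x_i(t)|\le e^{-\vartheta t}$ for $i\le n$ and $t\ge0$. Define $\mathbb V_n^\pm$ in the same way with $t\in\mathbb R$. Note that $\mathbb F_n(\vartheta)\subset\mathbb V_n$.

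**Lemma 2.** *As $n\to\infty$,*
$$\ln\operatorname{vol}\mathbb V_n\le-\Gamma(\vartheta)n^2+o(n^2),\qquad \ln\operatorname{vol}\mathbb V_n^\pm\le-[\Gamma(\vartheta)+\Gamma(-\vartheta)]n^2+o(n^2).$$

*Proof.* We treat $\mathbb V_{n+1}$ and discard the last coordinate, which costs a factor of at most two. For $\lambda^n=1$, the unitary Fourier coordinates $\hat x_\lambda=n^{-1/2}\sum_{j\le n}\lambda^{-j}x_j$ obey
$$\dot{\hat x}_\lambda=\lambda\hat x_\lambda+n^{-1/2}(x_{n+1}-x_1).$$
Let $\mathcal R$ be the set of these roots with $\operatorname{Re}\lambda+\vartheta\ge2/n$. For $\lambda\in\mathcal R$,
$$\hat x_\lambda(0)=-\int_0^\infty e^{-(\lambda+\vartheta-1/n)t}v(t)\,dt,\qquad v:=n^{-1/2}e^{(\vartheta-1/n)t}(x_{n+1}-x_1).$$
Since $\int_0^\infty v^2\le2$, one has $\hat x_{\mathcal R}^*C^{-1}\hat x_{\mathcal R}\le2$ at $t=0$, where $C$ is the Gram matrix with entries $(\lambda+\bar\lambda'+2\vartheta-2/n)^{-1}$. The remaining coordinates have squared norm at most $n$.

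As $\mathcal R$ is closed under conjugation, the sum of these two forms has a real matrix in the coordinates $x$, with determinant $1/\det C$. The volume is thus at most $n^{O(n)}\sqrt{\det C}$. Cauchy's determinant formula gives
$$\ln\det C\le n\ln n-\sum_{\lambda\ne\lambda'\in\mathcal R}G_{\vartheta-1/n}(\lambda,\lambda').$$
By Fatou's lemma, the sum is at least $(2\Gamma(\vartheta)-o(1))n^2$, which proves the first bound. For $\mathbb V_{n+1}^\pm$, integration over $t\le0$ also constrains the roots with $\operatorname{Re}\lambda+\vartheta\le-2/n$. This yields a second Cauchy determinant, which contributes $\Gamma(-\vartheta)$. ∎

### B. Linearization of the Barrier Recursion

Substituting $\eta_i=x_{i+1}-\varphi_{i+1}$ and $\dot\eta_{i-1}=x_{i+1}-\dot\varphi_i$ into (3) gives, along every trajectory of (1),
$$\dot\varphi_i=H_i(x,\varphi):=\frac{q_i\varphi_{i+1}+(\tilde q_i-q_i)x_{i+1}-k_iz_i-b_{i-1}^2\kappa_iq_{i-1}z_{i-1}}{\tilde q_i},\tag{7}$$
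where $\tilde q_i=L'(x_i-\varphi_i)$ and $z_i=L(x_i)-L(x_i-\varphi_i)$. Note that $H_i$ involves only the indices $i-1,i,i+1$, and $H_i(x,0)=0$.

In the coordinates $w_i=\varphi_i/a_i$, the linearized closed loop is $\dot w=Aw$, where $A$ is tridiagonal of size $n+1$, with
$$A_{ii}=-k_i,\qquad A_{i,i+1}=b_i=-A_{i+1,i}.\tag{8}$$
The linear counterpart of $\mathbb S_n$ is the ellipsoid
$$\mathbb E_n:=\{(a_1e_1^\top A^{j-1}w)_{j\le n}:\|w\|\le1\}.$$
The map defining $\mathbb E_n$ is triangular with diagonal entries $a_j$. The map $z\mapsto x$ is triangular with diagonal entries $1/q_j\le1/2$, and $\mathbb S_n$ is the image of $\{\sum z_j^2/(4a_j^2)\le1\}$. Consequently,
$$\operatorname{vol}\mathbb S_n\le\operatorname{vol}\mathbb E_n=e^{O(n\ln n)}\prod_{i\le n}a_i.\tag{9}$$
However, $\mathbb E_n$ need not lie in the box, because nonlinear terms could help to satisfy (5). The next result limits this effect.

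**Theorem 1** (Separation constrains the linearization). *Under Assumption 1, let the gains be nonnegative and let (5) hold on $\Omega_c$. Then, uniformly in $\epsilon\in(0,1]$,*
$$a_1\|e_1^\top A^l\|\le e^{O(\sqrt n\ln n)},\qquad 0\le l\le n-1.\tag{10}$$

*Proof.* *Step 1: The $a_i$ are polynomially bounded.* By (4), the compact set $\mathbb S_n$ is forward invariant under $u=\eta_n$. Suppose that $a_i,a_{i+1}\ge3+\ln(2/\sigma)$ for some $i\le n-2$. Consider the state with $x_j=0$ for $j<i$, with $x_i=x_{i+1}=0.9$, and with $z_j=0$ for $j>i+1$. It has $|z_i|\le3$ and, by (5), $|z_{i+1}|\le3+\ln(2/\sigma)$, so it lies in $\mathbb S_n$. Since $|x_{i+2}|\le1$ along its trajectory, $x_i(1)\ge1.3$, a contradiction. Assumption 1 now gives $a_i\le n^{O(1)}$ for all $i$.

*Step 2: The state is a fixed point of a contraction.* Regard $x,\varphi\in\mathbb C^n$ as independent variables. On the unit disc, $\operatorname{Re}L'\ge1$, and $1/\kappa_i=\int_0^1L'(x_i-s\varphi_i)\,ds$. Hence the $H_i$, $i<n$, are holomorphic for $\|x\|_\infty\le1-\sigma/4$ and $\|\varphi\|_\infty\le\sigma/8$. Choose $\Lambda=n^{O(1)}$ that exceeds $n$, $16/\sigma$, every $a_i$, and the sum of the moduli of the first and second partial derivatives of each $H_i$ on this set. Then
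$$|H_i|,\quad\sum_l\Big|\frac{\partial H_i}{\partial x_l}\Big|,\quad\Big|\frac{\partial H_i}{\partial\varphi_{i+1}}-1\Big|\ \le\ \Lambda\|\varphi\|_\infty,$$
since all three quantities vanish at $\varphi=0$.

Consider the system $\dot x_i=x_{i+1}$, $\dot\varphi_i=H_i$ for $i<n$, with $\dot x_n=\dot\varphi_n=0$. Take initial data with $\|x\|_\infty\le1-\sigma/2$ and $\delta:=\|\varphi\|_\infty\le\Lambda^{-3}$. The solution exists for complex $|t|\le1/\Lambda$ and satisfies $\|\varphi(t)\|_\infty\le3\delta$. Define
$$P_j(x,\varphi):=\varphi_1^{(j-1)}(0),\qquad j\le n.$$
Then $P(x,0)=0$, and Cauchy's estimate gives $|P_j|\le\Lambda^{2n}$. Computing $P_j$ by the chain rule uses only the equations with $i<j$. Since $\varphi_1=x_1$ along (1), it follows that $P(x,\varphi)=x$ whenever $\varphi$ is the error vector of the real state $x$.

Put $\nu=\Lambda^2$ and $\|v\|_\nu=\max_i\nu^{-i}|v_i|$. A variation $(\tilde x,\tilde\varphi)$ of the solution with $\tilde\varphi(0)=0$ satisfies $\|\tilde x(t)\|_\nu\le e^{\nu|t|}\|\tilde x(0)\|_\nu$ and
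$$\|\dot{\tilde\varphi}\|_\nu\le(\nu+2\Lambda)\|\tilde\varphi\|_\nu+3\Lambda\delta\nu\|\tilde x\|_\nu.$$
Gronwall's inequality yields $\|\tilde\varphi(t)\|_\nu\le3e^2\Lambda^2\delta e^{\nu|t|}\|\tilde x(0)\|_\nu$. For $1\le l<n$, apply Cauchy's estimate to $\tilde\varphi_1$ on $|t|=l/\nu\le1/\Lambda$. Using $l!\,e^l/l^l\le e\sqrt l$, we obtain
$$\nu^{-l-1}|\tilde\varphi_1^{(l)}(0)|\le3e^3\sqrt n\,\Lambda^2\delta\|\tilde x(0)\|_\nu.$$
Since $\Lambda\ge\max\{n,16\}$, integration along a segment gives
$$\|P(x,\varphi)-P(x',\varphi)\|_\nu\le\Lambda^4\|\varphi\|_\infty\|x-x'\|_\nu.\tag{11}$$

*Step 3: Real bounds pass to complex discs.* Let $\ell=\lceil\sqrt n\rceil$, fix a unit vector $w\in\mathbb R^n$, and put $\varphi_i(s)=s\Lambda^{-2\ell-6}a_iw_i$. For $|s|\le1$, the Lipschitz constant in (11) is at most $\nu^{-\ell}$.

For real $s\in[-1,1]$, these are the errors of a state $x(s)\in\mathbb S_n$ with $\|x(s)\|_\infty\le1-\sigma/2$. Indeed, by induction on $i$, (5) gives $|x_i|\le1-\sigma+|\varphi_i|\le1-\sigma/2$, and then $|z_i|\le4|\varphi_i|/\sigma\le a_i|w_i|$.

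Let $X^0=0$. Obtain $X^r(s)$ from $P(X^{r-1}(s),\varphi(s))$ by setting to zero the coordinates of index greater than $r\ell$. We claim that, on $|s|\le\rho_r:=\Lambda^{-3r}$, the function $X^r$ is holomorphic and
$$\|X^r(s)\|_\infty\le\tfrac12,\qquad \|X^r(s)-x(s)\|_\nu\le\nu^{-r\ell}\ \text{ for real }s.\tag{12}$$
This is clear for $r=0$. If it holds for $r-1$, then $X^r$ is holomorphic and bounded by $\Lambda^{2n}$ on $|s|\le\rho_{r-1}$. On the real diameter of that disc, the second bound in (12) follows from (11) for the retained coordinates, and from $|x_j|\le1$ for the others. In particular, $|X^r_j|\le2$ on this diameter.

In either half-disc, the harmonic measure of the semicircle at $s$ is at most $2|s|/\rho_{r-1}$. The maximum principle for $\ln|X_j^r|$ therefore gives $|X_j^r|\le2e$ for $|s|\le\rho_{r-1}/(4n\ln\Lambda)$. Since $X^r(0)=0$ and $16en\ln\Lambda\le\Lambda^3$, the Schwarz lemma proves the first bound in (12).

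At $r=\ell$, no coordinate is discarded. Because $P(x,0)=0$, the derivative of $X_j^\ell$ at zero is $\Lambda^{-2\ell-6}a_1e_1^\top A^{j-1}w$, where $w$ is extended by $w_{n+1}=0$. By (12), its modulus is at most $\Lambda^{3\ell}$. Thus (10) holds with the bound $\Lambda^{5\ell+6}$. ∎

### C. Synthesis of the Gains and Weights

The two optimal designs are obtained by enforcing
$$a_1\|e_1^\top A^l\|\le\tfrac14,\qquad0\le l\le n+1.\tag{13}$$

**Lemma 3.** *Let (13) hold with all $k_i\ge\vartheta$. Then $\mathbb E_n\subset\mathbb F_n(\vartheta)$. For sufficiently small $\epsilon>0$, the level is compatible with $\sigma=1/2$ and $|u_c|\le p_2+1/p_1$, and $\operatorname{vol}\mathbb S_n\ge\frac12\operatorname{vol}\mathbb E_n$.*

*Proof.* The inclusion follows from $\|e^{At}\|\le e^{-\vartheta t}$, on taking $x_j(t)=a_1e_1^\top A^{j-1}e^{At}w$. At $\epsilon=0$, the law is linear, and (13) bounds every $|x_j|$, $|u|$, and $|\dot u|$ by $1/4$ on $\Omega_c$. The same holds for $|\eta_j|$, since $\eta_j$ is the value of $x_{j+1}$ when $w_{j+1}=0$.

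The recursion is smooth in $\epsilon$ and in the coordinates while the arguments of $L$ stay in $(-1,1)$. By compactness, for small $\epsilon$ all these quantities are at most $1/2$, and the volume is close to that of $\mathbb E_n$. The command bound follows from $u_c=(\dot u+p_1p_2u)/(p_1(1-u^\gamma))$. ∎

**Proposition 1** (Optimal weights for a common gain). *There are tunings with all $k_i=\vartheta$ that satisfy Assumption 1 and (13), with*
$$\sum_{i\le n}\ln a_i\ge-[\Gamma(\vartheta)+\Gamma(-\vartheta)]n^2-o(n^2).$$

*Proof.* Let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials of the even weight
$$W(\omega)=\tfrac1{32}\exp\big(-2(n+1)Q(-\vartheta+\mathrm i\omega)-|\omega|\big),\qquad\omega\in\mathbb R.$$
Put $a_1^2=\int W$, and define $b_i$ by $\omega\pi_{i-1}=b_i\pi_i+b_{i-1}\pi_{i-2}$. By Bessel's inequality,
$$a_1^2\|e_1^\top A^l\|^2\le\int(\vartheta^2+\omega^2)^lW\le\tfrac1{16},\qquad l\le n+1.$$
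Integration by parts gives
$$\frac i{b_i}=-\int\pi_i\pi_{i-1}W'\le2n+3,\qquad 2i+1=-\int\omega\pi_i^2W'\ge\int|\omega|\pi_i^2W.$$
The second relation implies $b_i=\int\omega\pi_i\pi_{i-1}W\le2i+1$. Hence Assumption 1 holds.

Since $a_i$ is the norm of the monic orthogonal polynomial of degree $i-1$, Heine's formula [14, Sec. 2.2] reads
$$\prod_{i\le n}a_i^2=\frac1{n!}\int\prod_{i<j}(\omega_i-\omega_j)^2\prod_iW(\omega_i)\,d\omega_i.$$
Let $\tau$ be a compactly supported probability measure with bounded density on the line $\operatorname{Re}\lambda=-\vartheta$. Jensen's inequality with respect to $\tau^{\otimes n}$ gives $\sum\ln a_i\ge-n^2\mathcal J(\tau)-O(n\ln n)$.

It remains to mollify the measures of Lemma 1 along the line. Recall that
$$[\tau-\tau',\tau-\tau']\le0\tag{14}$$
for compactly supported probability measures of finite energy [15, Lemma I.1.8]. Thus $[\tau,\tau]$ is concave and translation invariant, so mollification does not decrease it. The change in $\int Q\,d\tau$ is arbitrarily small. ∎

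To close the gap between Proposition 1 and $\Gamma(\vartheta)$, the spectrum of $A$ must leave the line $\operatorname{Re}\lambda=-\vartheta$. We achieve this by repeating *cells* of $N$ steps. A cell has gains $k_0,\dots,k_{N-1}$ and couplings $b_0,\dots,b_{N-1}$, the last of which joins it to the next cell. Its Floquet matrix $A_\theta$ has the form (8), with the additional corner entries $b_{N-1}e^{\mathrm i\theta}$ at $(N-1,0)$ and $-b_{N-1}e^{-\mathrm i\theta}$ at $(0,N-1)$. The following is a variant of the constructions in [11], [12].

**Lemma 4.** *Let $\Delta$ be a real monic polynomial of even degree $N\ge4$, and let $B>0$ satisfy $\{|\Delta|\le2B\}\subset\{\operatorname{Re}\lambda<-\vartheta\}$. There is a cell, continuous in $\beta\in[0,B]$, with*
$$k_0>\vartheta=k_1=\dots=k_{N-1},\qquad b_0,\dots,b_{N-2}>0,\qquad b_0\cdots b_{N-1}=\beta,$$
*and $\det(\lambda I-A_\theta)=\Delta(\lambda)-2\beta\cos\theta$.*

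*Proof.* After a shift, assume $\vartheta=0$. Split $\Delta=\Delta_e+k_0D$ into even and odd parts, with $D$ monic. Since $\Delta$ is Hurwitz, $k_0>0$, and the Hermite–Biehler theorem [16, Ch. XV] gives
$$\frac{\Delta_e(\lambda)}{D(\lambda)}=\lambda+\sum_{r=1}^{N-1}\frac{\rho_r}{\lambda-\mathrm i\omega_r},$$
with distinct real $\omega_r$ and $\rho_r>0$. These data are symmetric under $\omega\mapsto-\omega$. Moreover, $\rho_r|D'(\mathrm i\omega_r)|=|\Delta(\mathrm i\omega_r)|>2B$. Hence
$$\alpha(\rho_r-\alpha)=\beta^2/|D'(\mathrm i\omega_r)|^2$$
has a larger root $\alpha_r>0$, which is continuous in $\beta$.

Put $b_0^2=\sum\alpha_r$, and let $b_1,\dots,b_{N-2}$ be the recurrence coefficients of the symmetric measure $\sum\alpha_r\delta_{\omega_r}$. The skew-symmetric tridiagonal matrix $S$ with these couplings has characteristic polynomial $D$. Its unit eigenvectors $v_r$ satisfy $b_0^2|v_{r,1}|^2=\alpha_r$.

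The corner entry of $(\lambda I-S)^{-1}$ is $\pm b_1\cdots b_{N-2}/D(\lambda)$, so taking residues gives
$$|v_{r,1}v_{r,N-1}|=b_1\cdots b_{N-2}/|D'(\mathrm i\omega_r)|.$$
With $b_{N-1}:=\beta/(b_0\cdots b_{N-2})$, it follows that $b_{N-1}^2|v_{r,N-1}|^2=\rho_r-\alpha_r$. Expanding the determinant at index $0$ now yields
$$\det(\lambda I-A_\theta)=D(\lambda)\Big[\lambda+k_0+\sum_r\frac{\alpha_r+(\rho_r-\alpha_r)}{\lambda-\mathrm i\omega_r}\Big]-2\beta\cos\theta,$$
where the last term comes from the two cycles of length $N$. ∎

The polynomials are selected by a discrete analogue of the nested supports in [13]. We use Hilbert's lemniscate theorem [17, Th. 5.5.8]: if $\mathbb K$ is compact with connected complement and $\mathbb O$ is a neighborhood of $\mathbb K$, then some polynomial has modulus at most one on $\mathbb K$ and greater than one outside $\mathbb O$.

**Lemma 5.** *Let $\delta>0$. There are an integer $J$ with $h:=1/J\le\delta$, a constant $U_0$, an even $N\ge\max\{4,1/\delta\}$, and real polynomials $\phi_s=\Delta_s/(2B_s)$, $s=1,\dots,J$, with $\Delta_s$ monic of degree $N$ and $B_s>0$, for which the following hold. Write*
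$$\mathbb L_s:=\{|\phi_s|\le1\},\quad g_s:=\tfrac1N\ln^+|\phi_s|,\quad c_s:=\tfrac1N\ln(2B_s),\quad U_s:=U_0+h\sum_{r=1}^sg_r.$$

1. *$\mathbb L_1\subset\dots\subset\mathbb L_J\subset\{\operatorname{Re}\lambda<-\vartheta\}$.*
2. *$U_{s-1}>Q-2h$ on $\partial\mathbb L_s$.*
3. *$\Theta:=-U_0+h^2\sum_s(J-s+\frac12)c_s\ge-\Gamma(\vartheta)-\delta$.*

*Proof.* By Lemma 1, choose $\vartheta'>\vartheta$ and a compactly supported probability measure $\tau$ on $\mathbb H:=\{\operatorname{Re}\lambda\le-\vartheta'\}$ with $\mathcal J(\tau)\le\Gamma(\vartheta)+\delta/2$. Take $h<\vartheta'-\vartheta$. Let $U_0=Q(-\vartheta')=\min_{\mathbb H}Q$, and let $\mathbb L_0$ be the closed disc of radius $h$ about $-\vartheta'$. Then $U_0>Q-2h$ on $\mathbb L_0$.

At stage $s$, form $\mathbb K_s$ by filling the holes of
$$\mathbb L_{s-1}\cup\{\lambda\in\mathbb H:U_{s-1}(\lambda)\ge Q(\lambda)\}.$$
This set is compact because $U_{s-1}=(s-1)h\ln|\lambda|+O(1)$ at infinity. By induction, $U_{s-1}>Q-2h$ on its boundary. Apply Hilbert's theorem with
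$$\mathbb O=\{\operatorname{Re}\lambda<-\vartheta\}\cap\big(\operatorname{int}\mathbb K_s\cup\{U_{s-1}>Q-2h\}\big).$$
Both sets are symmetric under conjugation, so the resulting polynomial $f$ may be replaced by $\phi_s(\lambda)=f(\lambda)\overline{f(\bar\lambda)}$. This gives properties 1 and 2, with $g_s$ and $c_s$ normalized by $\deg\phi_s$. Taking powers changes none of $\mathbb L_s$, $g_s$, $c_s$, so at the end the degrees can be made equal and large.

The function $g_s$ is the Green function of the exterior of $\mathbb L_s\supset\mathbb L_0$. Hence $g_s\le g_0:=\ln^+(|\lambda+\vartheta'|/h)$. At a point of $\mathbb H$, either $U_{s-1}<Q$ or $g_s=0$. Induction therefore gives
$$U_J\le Q+hg_0\quad\text{on }\mathbb H.\tag{15}$$

Let $\tau_s$ be the equilibrium measure of $\mathbb L_s$, whose potential is $g_s+c_s$. Put $\bar\tau=h\sum\tau_s$ and $F=h\sum c_s-U_0$, so that $\bar\tau$ has potential $U_J+F$. Nesting gives $[\tau_r,\tau_s]=c_{\max(r,s)}$, whence $\Theta=F-\frac12[\bar\tau,\bar\tau]$. Integrating (15) against $\tau$ and using (14), we obtain
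$$\Theta\ge[\bar\tau,\tau]-\tfrac12[\bar\tau,\bar\tau]-\int(Q+hg_0)\,d\tau\ge-\mathcal J(\tau)-h\int g_0\,d\tau.$$
The last term is $O(h\ln(1/h))$, so property 3 holds for small $h$. ∎

**Proposition 2** (Sparse damping). *There are tunings of rate $\vartheta$ that satisfy Assumption 1 and (13), with $k_i=\vartheta$ for all but $o(n)$ indices and*
$$\sum_{i\le n}\ln a_i\ge-\Gamma(\vartheta)n^2-o(n^2).$$

*Proof.* Fix the data of Lemma 5, on which the constants below may depend. Put $T=\lceil(n+2)/(JN)\rceil$ and $d=JNT$. Form a $d\times d$ matrix $\tilde A$ of type (8) from $J$ segments of $T$ cells each. The $j$th cell of segment $s$ is that of Lemma 4 for $\Delta_s$, with
$$\beta=B_s\min\{1,\ j/\sqrt T,\ (T+1-j)/\sqrt T\}.$$
The couplings between cells thus fade at both ends of each segment. All entries are bounded, and $1/b_i=O(\sqrt n)$. Let $A$ be the leading block of size $n+1$.

*Step 1: Powers grow subexponentially.* Let $A^{(s)}$ be the leading block formed by the first $s$ segments. We claim that
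$$\max_{j\le T}\|\phi_s(A^{(s)})^j\|\le e^{o(n)}.\tag{16}$$
For any cell associated with $\Delta_r$, $r\le s$, the eigenvalues of $A_\theta$ lie in $\mathbb L_r\subset\mathbb L_s$. Hence $\phi_s(A_\theta)$ has spectral radius at most one. Schur triangularization gives $\|\phi_s(A_\theta)^M\|\le CM^N$ for all $M\ge1$, uniformly in $\beta$ and $\theta$. The entries of $\phi_s^M$, evaluated at the infinite periodic matrix, are Fourier coefficients of those of $\phi_s(A_\theta)^M$ and obey the same bound.

Now fix $M$. An entry of $\phi_s(A^{(s)})^M$ depends on a window of $O(M)$ cells. Within a segment, $\beta$ varies by $O(M/\sqrt T)$ across the window. If the window meets the end of a segment, then $\beta=O(M/\sqrt T)$ throughout it. The entry is therefore within $o(1)$ of the corresponding entry for a periodic matrix, or for a direct sum of cells with $\beta=0$. Since there are at most $2MN+1$ nonzero diagonals,
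$$\|\phi_s(A^{(s)})^M\|\le(2MN+1)(CM^N+1)$$
for large $T$. The $M$th root of this bound tends to one as $M\to\infty$, which proves (16).

Let $\mathcal N_j$ be the product of the first $j$ terms of the list in which each of $\phi_1,\dots,\phi_J$ is repeated $T$ times in turn. The row $e_1^\top\mathcal N_j(\tilde A)$ is supported on the first $jN+1$ coordinates. Thus the first $T-1$ copies of $\phi_s$ may be evaluated at $A^{(s)}$, and the last copy costs a bounded factor. By (16),
$$\|e_1^\top\mathcal N_j(\tilde A)\|\le e^{o(n)},\qquad j\le JT.\tag{17}$$

*Step 2: The constraints hold.* For $l<d$, we have the Newton expansion $\lambda^l=\sum_{j<JT}\mathcal N_j(\lambda)f_j(\lambda)$, where
$$f_j(\lambda)=\frac1{2\pi\mathrm i}\oint\frac{y^l}{\mathcal N_{j+1}(y)}\,\frac{\phi_s(y)-\phi_s(\lambda)}{y-\lambda}\,dy,\qquad s=\Big\lceil\frac{j+1}T\Big\rceil.$$
Indeed, on a large circle the sum telescopes to Cauchy's formula, with a remainder that vanishes because $l<d$. Each $f_j$ has degree less than $N$.

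All poles of the integrand lie inside $\mathbb L_s$, so the contour can be moved to $\partial\mathbb L_s$. There $|\phi_s|=1$ and $|\phi_r|\ge1$ for $r<s$. Property 2 gives
$$|\mathcal N_{j+1}|=e^{d(U_{s-1}-U_0)}\ge e^{d(Q-U_0-2h)}.$$
As $|y|^l\le e^{dQ(y)}$, the coefficients of $f_j$ are $O(e^{d(U_0+2h)})$. Combining this with (17) gives
$$\|e_1^\top A^l\|\le\|e_1^\top\tilde A^l\|\le e^{n(U_0+2h)+o(n)},\qquad l\le n+1.$$
Hence (13) holds with $\ln a_1=-n(U_0+2h)-o(n)$.

*Step 3: The volume is large.* One has
$$\sum_{i\le n}\ln a_i=n\ln a_1+\sum_{i<n}(n-i)\ln b_i.$$
Every $|\ln b_i|$ is $O(\ln n)$. In all but $O(\sqrt n)$ cells of segment $s$, the sum of the $\ln b_i$ is $Nc_s-\ln2$. Therefore
$$\lim_{n\to\infty}\frac1{n^2}\sum_{i\le n}\ln a_i=\Theta-2h-\frac{\ln2}{2N}\ge-\Gamma(\vartheta)-4\delta.$$
Only one gain in every $N$ exceeds $\vartheta$. Letting $\delta\to0$ sufficiently slowly with $n$ completes the proof. ∎

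For the recommended weights, the volume can be determined without weakening the barrier.

**Proposition 3** (Recommended weights). *Fix $\sigma\in(0,1)$ and $\epsilon\in(0,1]$, and let all $\mu_i=1/4$ and $k_i=\vartheta$. With $R:=\sqrt{4+\vartheta^2}$, the supremum of $\operatorname{vol}\mathbb S_n$ over compatible levels is $R^{-n^2+o(n^2)}$.*

*Proof.* Here $b_i=1$, and all $a_i$ equal a number $a$. The leading $n\times n$ block of $A$ is normal. It has the eigenvalue $-\vartheta+2\mathrm i\cos\frac\pi{n+1}$, whose unit eigenvector has first component of order $n^{-3/2}$. Theorem 1 therefore gives $a\le R^{-n}e^{o(n)}$, and (9) gives the upper bound.

For the lower bound, put $d=n+1$, $\delta=d^{-2}$, and $a=\delta R^{-d}$. Since $L'\ge2$, one has $\|\varphi\|\le a$ on $\Omega_c$. Write (7) as $\dot\varphi_i=(A\varphi)_i+\psi_i$. The $\psi_i$ are power series in at most six variables, with a convergent majorant independent of $i$ and $n$. Every monomial has degree at least two and contains a factor $\varphi_l$.

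Suppose that, at a point of $\Omega_c$,
$$|x_l|\le3\delta R^{l-1-d},\qquad l\le d.\tag{18}$$
Let $E_p$ be the Euclidean norm of $(\varphi_i^{(p)})_{i\le d-p}$. We show by induction that $E_p\le(1+p/d)\delta R^{p-d}$ for $p<d$, the case $p=0$ being known.

For $i\le d-p-1$, $l\le i+1$, and $j\le p$, the induction hypothesis and (18) give
$$|\varphi_l^{(j)}|\le2\delta R^{j-d},\qquad |x_l^{(j)}|=|x_{l+j}|\le3\delta R^{j-p}.$$
By Leibniz's rule, the $p$th derivative of a monomial of degree $r+1$ in $\psi_i$ is at most
$$(r+1)^pR^p(3\delta R^{-p})^r\,2\delta R^{-d}\le2\delta(3\delta)^rR^{p-d},$$
because $r+1\le2^r\le R^r$. Summing the series and using $\|A\|\le R$ yields
$$E_{p+1}\le RE_p+C\sqrt d\,\delta^2R^{p-d},$$
which closes the induction for large $n$.

Since $|x_l|\le E_{l-1}$, the constant $3$ in (18) improves to $2$. Moreover, $|\eta_{l-1}|\le|x_l|+a\le3\delta$. By continuity along rays from the origin, the recursion is defined and these bounds hold on all of $\Omega_c$. The level is thus compatible for large $n$. Finally, $q_i\le3$ gives $\operatorname{vol}\mathbb S_n\ge(2/3)^n\operatorname{vol}\mathbb E_n=R^{-n^2+o(n^2)}$. ∎

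### D. Sharp Exponents of APC Compatibility

**Theorem 2** (Feasible and certified volumes). *Consider the plant (1) with the law (2)–(3), and fix $\vartheta\ge0$.*

1. *The feasible set $\mathbb F_n(\vartheta)$ has exponent $\Gamma(\vartheta)$.*
2. *Under Assumption 1, every sequence of compatible designs of rate $\vartheta$ satisfies*
$$\operatorname{vol}\mathbb S_n\le\exp\big(-\Gamma(\vartheta)n^2+o(n^2)\big).$$
*Equality is attained with $k_i=\vartheta$ at all but $o(n)$ steps and sufficiently small $\epsilon=\epsilon_n>0$.*
3. *If, in addition, $k_1=\dots=k_n=\vartheta$, then*
$$\operatorname{vol}\mathbb S_n\le\exp\big(-[\Gamma(\vartheta)+\Gamma(-\vartheta)]n^2+o(n^2)\big).$$
*Equality is attained with suitable weights and sufficiently small $\epsilon=\epsilon_n>0$.*
4. *With all $k_i=\vartheta$, all $\mu_i=1/4$, and a fixed margin, the best exponent is $\frac12\ln(4+\vartheta^2)$ for every fixed $\epsilon\in(0,1]$.*

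*The upper bounds in 2 and 3 hold for all barrier strengths, including $\epsilon=1$.*

*Proof.* Let $A_n$ be the leading $n\times n$ block of $A$, and let $M$ be the bound in (10). For $\|w\|\le1$, the functions $x_j(t)=a_1e_1^\top A_n^{j-1}e^{A_nt}w$, $j\le n$, satisfy $\dot x_j=x_{j+1}$ for $j<n$. Since $A_n+A_n^\top\preceq-2\vartheta I$, Theorem 1 gives $|x_j(t)|\le Me^{-\vartheta t}$ for $t\ge0$. Hence $\mathbb E_n\subset M\mathbb V_n$.

With a common gain, $A_n+\vartheta I$ is skew-symmetric. The same estimate then holds for negative times, so $\mathbb E_n\subset M\mathbb V_n^\pm$. As $M^n=e^{o(n^2)}$, Lemma 2 and (9) give the upper bounds in 1–3. The matching lower bounds follow from Lemma 3 and Propositions 1 and 2. Statement 4 is Proposition 3. ∎

*Remark 1.* The upper bounds in 2 and 3 use only (5). The separation condition therefore imposes them even when the actuator is unlimited.

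**Corollary 1** (Square law). *Under Assumption 1, every sequence of compatible designs with a fixed common gain $\vartheta\ge0$ satisfies*
$$\operatorname{vol}\mathbb S_n\le\big(\operatorname{vol}\mathbb F_n(0)\big)^{2-o(1)}.$$
*Moreover, with the weights and barrier strength free, a common gain attains the exponent of $\mathbb F_n(\vartheta)$ if and only if $\vartheta\ge1$.*

*Proof.* Lemma 1 gives
$$\Gamma(\vartheta)+\Gamma(-\vartheta)=2\Gamma(0)+\frac2{\pi^2}\int_0^\vartheta\frac{\arcsin^2(\min\{t,1\})}{t}\,dt\ge2\Gamma(0),$$
and $\Gamma(-\vartheta)=0$ exactly when $\vartheta\ge1$. ∎

In other words, a common gain makes the linearized certificate valid in both directions of time. The loss $\Gamma(-\vartheta)$ is the cost of constraining the past.

**Corollary 2** (Moving asymmetric sets). *Consider (1) with $x_i\in\mathbb R^m$, where $m$ is fixed, and with time-varying box constraints on the states and the input. Suppose that, for all $t\ge0$ and $i\le n+1$, each component of $y_d^{(i-1)}(t)$ lies between its two bounds, at distances in $[n^{-\bar p},n^{\bar p}]$ from both. Then the initial states from which some admissible input achieves exponential tracking within the constraints have volume*
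$$\exp\Big(-\frac{7\zeta(3)}{8\pi^2}\,mn^2+o(n^2)\Big).$$

*Proof.* After the reference and its derivatives are subtracted, the channels decouple. For every $\vartheta>0$, the set contains $(\frac12n^{-\bar p}\mathbb F_n(\vartheta))^m$ and is contained in $(n^{\bar p}\mathbb F_n(0))^m$. Apply Theorem 2 and let $\vartheta\to0$. ∎

## IV. Numerical Values

Table I evaluates the formulas of Theorem 2. A smaller entry corresponds to a larger set.

**Table I. Volume exponents.**

| $\vartheta$ | Feasible set and sparse damping | Best common-gain design | Common gain with $\mu_i=1/4$ |
|---|---|---|---|
| 0 | 0.1066 | 0.2131 | 0.6931 |
| 0.5 | 0.2006 | 0.2396 | 0.7235 |
| 1 | 0.3466 | 0.3466 | 0.8047 |
| 2 | 0.6931 | 0.6931 | 1.0397 |

At small rates, the recommended weights certify roughly the $6.5$th power of the feasible volume. Optimizing the weights and the barrier strength reduces this power to two, and sparse damping reduces it to one. For $\vartheta\ge1$, unequal gains bring no improvement at leading order. These values describe the limit $n\to\infty$ and are not estimates for low-order plants.

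## V. Conclusions

For integrator chains in the unit box, we determined the volume exponent of the feasible set and the best exponents certified by polynomially bounded APC tunings. The barrier coordinates give no leading-order gain over their linearization, and a common gain loses volume whenever $\vartheta<1$. Exact cancellation of the cross terms causes no such loss, since sparse damping recovers the feasible exponent. The two optimal designs weaken the barrier, and it remains open whether their exponents can also be attained with $\epsilon=1$.
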